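\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Non-adaptive Quantitative Group Testing with the Optimal Error Exponent Using Expander Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how reliable non-adaptive Quantitative Group Testing (QGT) can be made with a given number of tests. Each of $N$ items is independently defective with probability $K/N$, and a test counts the defective items in a chosen group. We work in the sub-linear regime, where $K\to\infty$ and $K/N\to0$. For every fixed $\rho>1$, we show that the smallest error probability attainable with $2\rho K\log(N/K)/\log K$ tests is $\exp(-(1+o(1))K(\rho\ln\rho-\rho+1))$. More generally, we determine, to first order, the number of tests needed for every vanishing error probability $\delta$ with $\ln(1/\delta)\le K(N/K)^{o(1)}$. The proposed scheme comes within any fixed factor $1+\varepsilon$ of this number, and it never returns a wrong set. For fixed $\rho$ and $\varepsilon$, recovery takes $\mathcal{O}(K\log\frac NK)$ word operations, given the stored design. When at most $K$ items are defective, one component of the scheme also gives zero-error recovery in the same time from $\mathcal{O}(K\log(N/K)/\log K)$ tests. The underlying graphs are obtained by a probabilistic argument, and all guarantees are asymptotic.
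\end{abstract}

\section{Introduction}

In Quantitative Group Testing (QGT), an unknown subset of $N$ items is defective, and each test reports how many defective items a chosen group contains. The task is to find the defective set from few tests.

The defective set is usually modeled in one of two ways. In the \emph{deterministic} model, its size, or a bound on its size, is given. In the \emph{randomized} model, which is our main subject, the items are independently defective with probability $K/N$. We consider only \emph{non-adaptive} schemes, which fix all the groups before any result is seen.

Results for the randomized model typically state that the error probability tends to zero once the number of tests passes some threshold. A designer usually starts from a target error probability instead. We ask how many tests a given target requires, and whether this number can be reached with fast recovery.

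\subsection{Related Work and Applications}

Let
\[
m_0\triangleq \frac{2K\log(N/K)}{\log K}.
\]
Djackov \cite{Dj} showed that about $m_0$ non-adaptive tests are necessary to identify $K$ defective items. Grebinski and Kucherov \cite{GK} showed non-constructively that about $2m_0$ tests suffice with zero error. For $K=N^\theta$ with $0<\theta<1$, $(1+\varepsilon)m_0$ random tests suffice with high probability when recovery is by exhaustive search \cite{GHKL,FL}.

Efficient schemes in this literature use more tests. Our starting point is the scheme of Karimi \emph{et al.} \cite{KKHNS}, which combines irregular sparse graphs with BCH codes. With its best tabulated parameters, it uses about $1.05K\log(N/K)$ tests, succeeds with probability approaching $1$, and has recovery time $\mathcal{O}(K\log\frac NK)$. For $K=N^\theta$, Hahn-Klimroth and M\"uller \cite{HM} reached $\mathcal{O}(m_0)$ tests in polynomial time. Hahn-Klimroth \emph{et al.} \cite{HHMR} lowered this to $(1+\varepsilon)\frac{1+\sqrt\theta}{1-\sqrt\theta}m_0$. Soleymani and Javidi \cite{SJ} gave a concatenated design with recovery time $\mathcal{O}(K^2+N\log^2N)$, and noisy tests are studied in \cite{LSLM}. To our knowledge, none of these works determines the optimal decay of the error probability.

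QGT is applied in multi-access communication, traffic monitoring and computational biology; see the references in \cite{KKHNS}. When one design is reused many times, it has to succeed in every use, so the size of its error probability matters.

\subsection{Main Contributions}

We determine the first-order trade-off between the number of tests and the error probability $\delta$ when $K\to\infty$, $K/N\to0$, $\delta\to0$ and $\ln(1/\delta)\le K(N/K)^{o(1)}$. In particular, with $\rho m_0$ tests and fixed $\rho>1$, the optimal error probability is $\exp(-(1+o(1))K(\rho\ln\rho-\rho+1))$. The proposed scheme attains this trade-off up to any fixed factor $1+\varepsilon$ in the number of tests. For bounded $\rho$, it keeps the order of the recovery time of \cite{KKHNS}.

The exponent above is that of the event that more than $\rho K$ items are defective. To attain it, a scheme designed for $k$ defective items must fail with probability $e^{-\omega(k)}$, while using only slightly more than the minimum number of tests. This is smaller than the probability that a random assignment of the items to groups is badly unbalanced. We therefore give every stage of the scheme a worst-case guarantee. For at most $k$ defective items, failure is then possible only if many of them coincide modulo a number $L\gg k$, and this has probability $(N/k)^{-\Omega(k)}$.

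Several ingredients come from earlier work. Lemma~\ref{lem:sums} adapts the detecting matrices of Lindstr\"om \cite{Li} and Cantor and Mills \cite{CM}, in the Fourier form used by Bshouty \cite{Bs}; we add a code that removes the interference between Fourier coefficients. The tree search in Lemma~\ref{lem:label}, including its tolerance of false positives, follows Cheraghchi and Nakos \cite{CN}; see also Price and Scarlett \cite{PS}. Peeling on expanders is in the spirit of Sipser and Spielman \cite{SS}. Spreading code symbols over buckets follows Alon, Edmonds and Luby \cite{AEL}. The converse combines the classical entropy argument with a binomial estimate. We prove all the versions that we use.

\section{Problem Setup and Notations}

We write $[n]=\{0,\dots,n-1\}$, and $\log$ is to base $2$. The items are the elements of $[N]$, and $S$ is the defective set. A scheme with $m$ tests consists of a matrix $\mathbf A\in\{0,1\}^{m\times N}$ and a recovery algorithm. The algorithm receives $\mathbf A\mathbf 1_S$ and either outputs a set or declares failure. Its \emph{error probability} is the probability that it does not output $S$, when the items are independently defective with probability $K/N$.

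The \emph{sub-linear regime} means that $K\to\infty$ and $K/N\to0$. We use the increasing function
\[
I(\rho)\triangleq\rho\ln\rho-\rho+1=\int_1^\rho\ln u\,du,\qquad \rho\ge1 .
\]

Running times count operations on words of $\Theta(\log N)$ bits. The design is stored beforehand in tables of size polynomial in $N$, and a table entry is read in constant time.

\section{Proposed Algorithm}

\subsection{Testing algorithm}

The design has two parameters: the number $k$ of defective items that it is meant to handle, and an accuracy $\eta\in(0,1/4)$. It is assembled from two kinds of blocks.

\emph{Counter arrays.} An $(M,b,T)$ \emph{array} is specified by an address map $h:[N]\to[M]$ and a weight map $f:[N]\to[2^b]$. Its counters are
\begin{equation}\label{eq:counter}
z_i=\sum_{x\in S:\ h(x)=i}f(x),\qquad i\in[M].
\end{equation}
Lemma~\ref{lem:array} realizes an array with about $2Mb/\log M$ ordinary tests when $b$ is large compared with $T$. All counters can then be read, except for at most $|S|/T$ known ones, which we call \emph{blocked}. A \emph{unit array} is an $(M,1,8)$ array with $f\equiv1$.

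\emph{Label sketches.} Let $g:[N]\to[n2^\lambda]$ assign a \emph{label} to each item. Arrange the labels in a forest with levels $0,\dots,2\lambda$. The level-$j$ node of label $u$ is $\lfloor u/2^{\lambda-j}\rfloor$ for $j\le\lambda$, and is a copy of $u$ for $j>\lambda$. The nodes of each label form a path. There are $n$ roots, and each node has at most two children.

The $(n,\lambda)$ \emph{label sketch} of $g$ consists of the following unit arrays.
\begin{itemize}
\item For $1\le j\le2\lambda$, one array gives $x$ the address $\phi_j(\text{level-$j$ node of }g(x))\in[16n]$.
\item For $j\in[2\lambda+8]$, one array gives $x$ the address $\psi_j(g(x))\in[2^{22}n]$.
\end{itemize}
The maps $\phi_j$ and $\psi_j$ are chosen in Lemma~\ref{lem:label}.

\emph{Parameters.} Let $\ell$ be the least positive integer with $2^{22}(2\ell+8)2^{-\ell}\le\eta/2$. The following constants depend only on $\eta$:
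\begin{gather*}
\beta=2^{-\ell},\quad \sigma=\eta\beta/2,\quad t=\lceil16/(\eta^2\sigma)\rceil,\\
\Delta=\lceil4t^2/\sigma\rceil,\quad T=\lceil t^2/\sigma\rceil,\quad b_1=\lceil t\log\Delta\rceil,\\
b_0=\lceil(b_1+6T+9)/\eta\rceil,\quad \gamma=\sigma^2/(24t^2b_0).
\end{gather*}
With $\Lambda=\lceil\log(N/k)\rceil$, put
\begin{gather*}
\lambda=\lfloor\gamma\Lambda\rfloor,\quad L=k2^\lambda,\quad k_1=\lceil3\eta k\rceil,\\
D=\lceil\Lambda/((1-\eta)b_0)\rceil,\quad M=\lceil(1+\eta)k/t\rceil .
\end{gather*}

Write each item as $x=g(x)+L\nu(x)$, with label $g(x)\in[L]$ and \emph{value} $\nu(x)\in[2^\Lambda]$. Encode the value into $D$ symbols $\nu_j(x)\in[2^{b_0}]$, $j\in[D]$, by a code that corrects $\beta D$ erasures (Lemma~\ref{lem:exp}). For each $j\in[D]$, give every label $u$ a \emph{bucket} $\pi_j(u)\in[M]$ and a \emph{tag} $\tau_j(u)\in\{1,\dots,\Delta\}$ (Lemma~\ref{lem:bucket}).

The measurement matrix is the vertical concatenation of three parts.
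\begin{itemize}
\item $\mathbf A_1$ is the $(k,\lambda)$ label sketch of $g$.
\item $\mathbf A_2$ has one $(M,b_0+b_1,T)$ array for each $j\in[D]$ and $i\in[t]$. Item $x$ has address $\pi_j(g(x))$ and weight $\nu_j(x)\,\tau_j(g(x))^i$.
\item $\mathbf A_3$ is the $(k_1,\lceil\log(N/k_1)\rceil)$ label sketch of the identity map $x\mapsto x$.
\end{itemize}
For small $\eta$, almost all the tests belong to $\mathbf A_2$.

\subsection{Recovery Algorithm}

\emph{Decoding a label sketch.} All roots are declared to \emph{survive}. Going down the forest, a node survives if its parent survives and the counter addressed by $\phi_j$ is positive or blocked. Let $U$ be the set of labels that survive at the last level.

We then work in rounds. A label $u\in U$ is \emph{readable} if, for some $j$, no other label of $U$ has the address $\psi_j(u)$ and this counter is not blocked. That counter then gives the \emph{multiplicity} of $u$, which is the number of defective items with label $u$. In each round we read all readable labels, delete them from $U$, and subtract their items from the arrays. We stop as soon as the number of remaining defective items is at least $2|U|$, and call the final set $F$.

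\emph{Decoding the whole design.} The steps are as follows.
\begin{enumerate}
\item Obtain $|S|$ from any array. Declare failure if $|S|>k$.
\item Decode $\mathbf A_1$. Let $Z$ consist of $F$ and all labels outside $F$ that have positive multiplicity.
\item For each $j\in[D]$, call a bucket \emph{good} if it contains at most $t$ labels of $Z$ and their tags are distinct. For each good bucket whose $t$ counters are not blocked, solve a Vandermonde system to obtain
\[
s_{u,j}=\sum_{x\in S:\ g(x)=u}\nu_j(x)
\]
for its labels $u\in Z$.
\item For each $u\notin F$ of multiplicity one for which at most $\beta D$ of the $s_{u,j}$ are missing, decode the value. Let $S_0$ be the set of items found.
\item Declare failure if $|S|-|S_0|>k_1$. Otherwise subtract $S_0$ from the arrays of $\mathbf A_3$, decode this sketch, and output the result together with $S_0$.
\end{enumerate}

\begin{example}
Take the toy values $L=8$ and $S=\{3,11,21,46\}$. The labels are $3,3,5,6$, and the values are $0,1,2,5$. For simplicity, let a symbol be the whole value. Suppose that labels $5$ and $6$ share a bucket and have tags $1$ and $2$. The first two counters of the bucket give $s_5+s_6=7$ and $s_5+2s_6=12$. Hence $s_5=2$ and $s_6=5$, which identifies items $21$ and $46$. Items $3$ and $11$ have the same label and are left to $\mathbf A_3$.
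\end{example}

\section{Main Results}

Theorem~\ref{thm:main} gives the number of tests needed for a prescribed error probability. Theorem~\ref{thm:time} gives the recovery time, and Theorem~\ref{thm:det} concerns the deterministic model. All three are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
In the sub-linear regime, let $\delta\to0$ satisfy $\ln(1/\delta)\le K(N/K)^{o(1)}$. Define $\rho\ge1$ by $KI(\rho)=\ln(1/\delta)$, and put
\[
m_\delta\triangleq\frac{2\rho K\log(N/K)}{\log(\rho K)} .
\]
For every fixed $\varepsilon\in(0,1)$ and all large $N$, the following hold.
\begin{enumerate}
\item[(a)] With suitable $k$ and $\eta$, the proposed scheme uses at most $(1+\varepsilon)m_\delta$ tests and has error probability at most $\delta$.
\item[(b)] Every non-adaptive scheme with at most $(1-\varepsilon)m_\delta$ tests has error probability greater than $\delta$.
\end{enumerate}
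In particular, for every fixed $\rho>1$, the least error probability attainable with $\lfloor\rho m_0\rfloor$ non-adaptive tests is $\exp(-(1+o(1))KI(\rho))$.
\end{theorem}

\begin{theorem}\label{thm:time}
The recovery algorithm in Theorem~\ref{thm:main}(a) never outputs a wrong set. It takes $\mathcal{O}(\rho K\log\frac NK)$ word operations, where the constant depends only on $\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:det}
Let $K$ be an integer, and consider the sub-linear regime.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $c>0$ such that, for large $N$, the proposed scheme with at most $(1+\varepsilon)m_0$ tests fails on at most a fraction $(N/K)^{-cK}$ of the sets of each size $s\le K$.
\item[(b)] A scheme with $\mathcal{O}(m_0)$ tests recovers every set of at most $K$ items.
\end{enumerate}
In both cases recovery takes $\mathcal{O}(K\log\frac NK)$ word operations, with a constant that depends on $\varepsilon$ in (a).
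\end{theorem}

For $s=K$, the exponent in Theorem~\ref{thm:det}(a) has the largest order possible short of zero error, because a nonzero fraction is at least $\binom NK^{-1}\ge(eN/K)^{-K}$.

\section{Proof of Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show how ordinary tests simulate weighted sums. Lemmas~\ref{lem:sums} and~\ref{lem:array} hold for every $S\subseteq[N]$, and their $o(1)$ terms do not depend on $h$ or $f$. We use them only with $n,M=\mathcal{O}(N)$, so every integer below occupies $\mathcal{O}(1)$ words.

\begin{lemma}\label{lem:sums}
Let $n\to\infty$, $h:[N]\to[n]$ and $f:[N]\to[2^\omega]$, where $\omega\le\frac12\log n-(\log n)^{3/4}$. There are $(1+o(1))n$ tests from which the $n$ sums \eqref{eq:counter} can be computed in time $\mathcal{O}(n\log n)$.
\end{lemma}

\begin{proof}
Put $v=\lfloor\log(n/\log n)\rfloor$ and $r=\lceil v^{2/3}\rceil$. Writing $|a|$ for Hamming weight, let
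\[
\mathcal B=\{a\in\mathbb F_2^v:\ \bigl||a|-v/2\bigr|<r\}.
\]
By Chebyshev's inequality, $|\mathcal B|=(1-o(1))2^v$.

For $a\in\mathcal B$, consider the linear codes of minimum distance at least $2r$ that contain $a$ and are supported inside the support of $a$. For large $n$, $\{0,a\}$ is such a code. Let $C_a$ be a maximal one. By maximality, every vector supported inside the support of $a$ is at distance less than $2r$ from $C_a$. Hence $|C_a|\ge2^{|a|}/v^{2r}$, and for large $n$,
\begin{equation}\label{eq:size}
\log(|C_a|/2)\ge v/2-r-2r\log v-1\ge\omega .
\end{equation}
If $a'\in C_a$ and $a'\ne a$, then
\[
|a'|=|a|-|a+a'|\le|a|-2r<v/2-r .
\]
Thus $C_a\cap\mathcal B=\{a\}$.

The character $\chi_a(p)=(-1)^{a\cdot p}$ is constant on each coset of $C_a^\perp$, and equals $1$ on exactly $|C_a|/2$ cosets. By \eqref{eq:size}, for each $q\in[2^\omega]$ we can let $E_{a,q}$ be a union of $q$ of these cosets. A character $\chi_{a'}$ with $a'\notin C_a$ sums to zero on every coset of $C_a^\perp$. Therefore, for $a,a'\in\mathcal B$,
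\begin{equation}\label{eq:orth}
\sum_{p\in E_{a,q}}\chi_{a'}(p)=
\begin{cases}q\,|C_a^\perp|,&a'=a,\\0,&a'\ne a.\end{cases}
\end{equation}

Divide the $n$ addresses into $\lceil n/|\mathcal B|\rceil$ blocks of size at most $|\mathcal B|$. Within a block, identify the addresses with distinct elements of $\mathcal B$. Each block has $2^v$ tests, indexed by $p\in\mathbb F_2^v$. An item $x$ with address $a$ in this block joins the tests in $E_{a,f(x)}$.

By \eqref{eq:orth}, the Walsh--Hadamard transform of the results of the block, evaluated at $a$, equals $|C_a^\perp|z_a$. The number of tests is at most $n2^v/|\mathcal B|+2^v=(1+o(1))n$. Each transform takes time $\mathcal{O}(v2^v)$.
\end{proof}

The weights in our arrays are short, so many counters must share one sum. The next lemma undoes the resulting carries.

\begin{lemma}\label{lem:array}
Fix integers $b,T\ge1$ and let $M\to\infty$. An $(M,b,T)$ array can be realized with
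\[
(2+o(1))\,M(b+6T+9)/\log M
\]
tests, with the following properties.
\begin{enumerate}
\item[(i)] After $\mathcal{O}(M)$ operations on the results, $|S|$ is known. Each counter can then be read, or recognized as blocked, in constant time.
\item[(ii)] At most $|S|/T$ counters are blocked. At most $|S|$ counters are blocked or positive.
\item[(iii)] Any number of defective items with a known common address and weight can be removed in constant time. Reading as in (i) and the bounds in (ii) then apply to the remaining set.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\omega=\lfloor\frac12\log M-2(\log M)^{3/4}\rfloor$ and $w=\lfloor\omega/(2T+3)\rfloor$. Divide the counters into $n=\lceil M/w\rceil$ groups of $w$, padding the last group. These $n$ and $\omega$ satisfy the hypothesis of Lemma~\ref{lem:sums} for large $M$.

Let $\mathcal C$ be the set of vectors $(c_1,\dots,c_w)$ of non-negative integers with sum at most $Tw$. Then $|\mathcal C|=\binom{Tw+w}{w}\le2^{(T+1)w}$. Choose a prime $P$ with
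\[
4^{(T+1)w}<P\le2\cdot4^{(T+1)w}\le2^\omega .
\]
For uniformly random $\alpha\in\mathbb F_P^w$, two distinct vectors of $\mathcal C$ have the same inner product with $\alpha$ with probability $1/P$. Since $\binom{|\mathcal C|}2<P$, we can fix $\alpha$ so that $c\mapsto\sum_i\alpha_ic_i$ is injective on $\mathcal C$. Define $a_w=0$ and, for $i=w,\dots,1$, define $a_{i-1}\in\mathbb F_P$ by
\begin{equation}\label{eq:rec}
2^ba_{i-1}-a_i=\alpha_i .
\end{equation}

For a group with counters $z_0,\dots,z_{w-1}$, we measure the number $n_0$ of defective items addressed to it, together with
\[
Y=\sum_{i\in[w]}2^{bi}z_i,\qquad H=\sum_{i\in[w]}a_iz_i \bmod P .
\]
The quantities $n_0$ and $H$ need one application of Lemma~\ref{lem:sums} each. For $H$, an item at position $i$ is given the weight $a_if(x)\bmod P$. The contribution of an item to $Y$ is less than $2^{bw}$. We split it into $\lceil bw/\omega\rceil$ digits in base $2^\omega$ and use one application per digit. The number of tests is at most
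\[
(1+o(1))\frac Mw\Bigl(\frac b{2T+3}+3\Bigr),
\]
which is the stated bound. Recovering all the triples $(n_0,Y,H)$ takes time $\mathcal{O}(n\log n)=\mathcal{O}(M)$. The numbers $n_0$ add up to $|S|$.

Declare the counters of a group blocked if $n_0>Tw$. A blocked group has fewer than $n_0/T$ counters, and any other group has at most $n_0$ positive counters. This gives (ii).

Suppose that $n_0\le Tw$. Let $y_0,\dots,y_{w-1}$ be the lowest $w$ digits of $Y$ in base $2^b$. There are carries $c_0=0$ and $c_1,\dots,c_w\ge0$ with
\begin{equation}\label{eq:carry}
z_i+c_i=y_i+2^bc_{i+1},\qquad i\in[w].
\end{equation}
Summing \eqref{eq:carry} gives
\[
(2^b-1)\sum_{i=1}^wc_i\le\sum_{i\in[w]}z_i\le(2^b-1)n_0 ,
\]
so $(c_1,\dots,c_w)\in\mathcal C$. By \eqref{eq:rec} and \eqref{eq:carry},
\[
H-\sum_{i\in[w]}a_iy_i\equiv\sum_{i=1}^w\alpha_ic_i\pmod P .
\]
This determines the carries, and \eqref{eq:carry} then gives each $z_i$.

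The carries are found in a table indexed by $\mathbb F_P$. The sum $\sum_ia_iy_i$ is evaluated by cutting the digits into $\mathcal{O}(1)$ runs of at most $\omega$ bits and using a table for each run. This proves (i). To remove items, we subtract their contributions from one triple $(n_0,Y,H)$, which proves (iii).
\end{proof}

The next lemma supplies both the maps $\psi_j$ and the erasure code. Given maps $\psi_j$ and a set $U$, call a pair $(u,j)$ with $u\in U$ \emph{isolated} if no other element of $U$ has the image $\psi_j(u)$ under $\psi_j$.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(i)] For all integers $n,\lambda\ge1$ and $d=2\lambda+8$, there are maps $\psi_j:[n2^\lambda]\to[2^{22}n]$, $j\in[d]$, for which every set $U$ with $|U|\le64n$ has at least $\frac34d|U|$ isolated pairs.
\item[(ii)] For fixed $\eta$ and large $D$, there is a code of length $D$ with $b_0$-bit symbols that carries $\Lambda$ bits and corrects any $\beta D$ erasures in time $\mathcal{O}(D)$.
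\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose the maps uniformly and independently. Fix $U$ of size $s$ with $1\le s\le64n$, and reveal its $ds$ images one at a time. Each repeats an earlier image under the same map with conditional probability at most $2^{-16}s/(64n)$. Since $d\ge8$, the probability of more than $ds/8$ repeats is at most
\[
2^{ds}\Bigl(\frac{2^{-16}s}{64n}\Bigr)^{ds/8}\le2^{-ds}\Bigl(\frac s{64n}\Bigr)^{s}.
\]
There are at most $(en2^\lambda/s)^s$ sets of size $s$. The total failure probability is therefore at most $\sum_{s\ge1}2^{-(\lambda+8)s}<1$. Each repeat destroys the isolation of at most two pairs, which proves (i).

(ii) Apply (i) with $n=\lceil\beta D\rceil$ and with $\ell$ in place of $\lambda$, and restrict the maps to $[D]$. For each map and each image point, require the symbols mapped to that point to have bitwise sum zero. There are at most $2^{22}(2\ell+8)\lceil\beta D\rceil\le\eta D$ such checks. So the code has at least $(1-\eta)D$ information symbols, which hold at least $\Lambda$ bits.

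By (i), in any set of at most $n$ erased positions, at least three quarters of the positions are the only erasure in some check. Fill these in and repeat. If the check sums are kept up to date, each round takes time proportional to the number of remaining erasures.
\end{proof}

\begin{lemma}\label{lem:label}
There is an absolute constant $C_0$ such that the following holds for all sufficiently large $n$, all $\lambda\ge1$ and all $g:[N]\to[n2^\lambda]$. With suitable maps, the $(n,\lambda)$ label sketch has at most $C_0n\lambda/\log n$ tests. Suppose that a known set $S_0\subseteq S$ is subtracted and that $R=S\setminus S_0$ has at most $n$ items. Put $\mu_u=|R\cap g^{-1}(u)|$. In time $\mathcal{O}((n+|S_0|)\lambda)$, the decoder finds a set $F$ with
\begin{equation}\label{eq:F}
\sum_{u\in F}\mu_u\ge2|F|,
\end{equation}
and all the positive $\mu_u$ with $u\notin F$. If $g$ is injective, then $F$ is empty and $R$ is recovered.
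\end{lemma}

\begin{proof}
The sketch has $\mathcal{O}(\lambda)$ unit arrays with $\Theta(n)$ counters each. Lemma~\ref{lem:array} gives the number of tests and the time needed to initialize the arrays and subtract $S_0$.

We first choose the maps $\phi_j$. Fix sets $W_1,\dots,W_{2\lambda}\subseteq[16n]$, each of size at most $n$, and choose the maps uniformly and independently. Let all roots survive, and let a node at level $j\ge1$ survive if its parent survives and its image lies in $W_j$.

Examine the children of surviving nodes one at a time. Each trial succeeds with conditional probability at most $1/16$. Put $q=33n\lambda$. If $q$ non-root nodes survive, then the $q$th success occurs within the first $2(n+q)$ trials. This has probability at most
\[
\binom{2n+2q}{q}16^{-q}\le2^{2n-2q}\le2^{-q}.
\]
There are at most $2^{32n\lambda}$ choices of $(W_1,\dots,W_{2\lambda})$. Hence we can fix maps for which fewer than $33n\lambda$ non-root nodes survive, whatever the sets $W_j$ are.

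In the decoder, $W_j$ is the set of positive or blocked counters at level $j$. By Lemma~\ref{lem:array}(ii), it has at most $n$ elements. So the search takes time $\mathcal{O}(n\lambda)$, and every label of $R$ survives. The number of survivors cannot increase over the last $\lambda$ levels. Thus the set $U$ at the last level has fewer than $33n$ labels.

Take the maps $\psi_j$ from Lemma~\ref{lem:exp}(i). At the start of each round, $U$ contains the labels of all remaining items, so every multiplicity that is read is correct. The number $n'$ of remaining items is known. If the decoder has not stopped, then $n'<2|U|$, and each array has at most $n'/8<|U|/4$ blocked counters. Each blocked counter accounts for at most one isolated pair. So at least $\frac12d|U|$ isolated pairs have unblocked counters, and at least half of the labels in $U$ are readable.

A round takes time $\mathcal{O}(d|U|)$, so all the rounds together take time $\mathcal{O}(n\lambda)$. The stopping rule is exactly \eqref{eq:F}. If $g$ is injective, then $\mu_u\le1$, and \eqref{eq:F} forces $F=\emptyset$.
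\end{proof}

\begin{lemma}\label{lem:bucket}
Suppose that $\lambda\ge1$. The buckets and tags can be chosen so that, for every $Z\subseteq[L]$ with $|Z|\le k$, at most $\sigma kD$ pairs $(u,j)\in Z\times[D]$ have a bucket $\pi_j(u)$ that is not good.
\end{lemma}

\begin{proof}
Enlarging $Z$ cannot make a bucket good, so we may assume that $|Z|=k$. Choose all buckets and tags uniformly and independently. Fix $Z$, and let $X$ count the pairs in question.

For a given pair $(u,j)$, the number of other labels of $Z$ in its bucket is binomial, with mean and variance at most $t/(1+\eta)$. By Chebyshev's inequality, this number reaches $t$ with probability at most $4/(\eta^2t)\le\sigma/4$. If it is less than $t$, two tags in the bucket agree with probability at most $t^2/\Delta\le\sigma/4$. Thus $\mathbb EX\le\sigma kD/2$.

The number $kD-X$ is a sum over buckets of terms in $[0,t]$. Changing the bucket and tag of one pair changes at most two terms, so it changes $X$ by at most $2t$.

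McDiarmid's inequality \cite{McD} states that a function of $q$ independent variables, each of which can change it by at most $a$, exceeds its mean by $z$ with probability at most $\exp(-2z^2/(qa^2))$. Since $D\ge\Lambda/b_0\ge24t^2\lambda/\sigma^2$, it gives
\[
\Pr[X>\sigma kD]\le\exp\Bigl(-\frac{\sigma^2kD}{8t^2}\Bigr)\le e^{-3k\lambda}.
\]
There are at most $(e2^\lambda)^k\le e^{2k\lambda}$ sets $Z$, so a union bound completes the proof.
\end{proof}

We can now analyze the whole design.

\begin{lemma}\label{lem:whole}
For every $\varepsilon>0$ there are $\eta,c>0$ such that the following hold whenever $k$ and $N/k$ are sufficiently large.
\begin{enumerate}
\item[(i)] The design has at most $(2+\varepsilon)k\log(N/k)/\log k$ tests.
\item[(ii)] The recovery algorithm never outputs a wrong set.
\item[(iii)] For each $s\le k$, it fails on at most a fraction $(N/k)^{-ck}$ of the sets of size $s$.
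\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\eta$, and let $k$ and $N/k$ tend to infinity. We have
\begin{gather*}
tM=(1+\eta+o(1))k,\qquad Db_0=(1+o(1))\Lambda/(1-\eta),\\
b_0+b_1+6T+9\le(1+\eta)b_0 .
\end{gather*}
By Lemma~\ref{lem:array}, the $Dt$ arrays of $\mathbf A_2$ use at most
\[
(2+o(1))\frac{(1+\eta)^2}{1-\eta}\cdot\frac{k\Lambda}{\log k}
\]
tests. Since $\gamma\le\eta$, Lemma~\ref{lem:label} shows that $\mathbf A_1$ and $\mathbf A_3$ together use at most $(4C_0\eta+o(1))k\Lambda/\log k$ tests. Taking $\eta$ small proves (i).

(ii) Step 1 rejects all sets with more than $k$ items, so let $|S|\le k$. By Lemma~\ref{lem:label}, the set $Z$ contains $g(S)$. By \eqref{eq:F}, $|Z|\le|S|\le k$. The $t$ counters of a bucket for the index $j$ are therefore
\[
\sum_u\tau_j(u)^i\,s_{u,j},\qquad i\in[t],
\]
where $u$ ranges over the labels of $Z$ in that bucket. In a good bucket, these equations have a unique solution. For a label of multiplicity one, $s_{u,j}$ is the $j$th symbol of its item. Hence $S_0\subseteq S$. If $|S\setminus S_0|\le k_1$, Step 5 recovers $S\setminus S_0$ by Lemma~\ref{lem:label}. Otherwise it declares failure.

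(iii) Let $\xi(S)=|S|-|g(S)|$. We claim that recovery succeeds for \emph{every} set $S$ with
\begin{equation}\label{eq:spread}
|S|\le k,\qquad \xi(S)\le\eta k .
\end{equation}

For each $j$, at most $tk/T$ buckets have a blocked counter. The good buckets among them contain at most $t^2k/T\le\sigma k$ labels of $Z$. Together with Lemma~\ref{lem:bucket}, this shows that at most $2\sigma kD$ of the numbers $s_{u,j}$ are missing. So at most $2\sigma k/\beta=\eta k$ labels have more than $\beta D$ missing symbols.

Every other undiscovered item has its label in $F$, or has a label of multiplicity at least two. Let $n_F$ be the number of defective items with labels in $F$. By \eqref{eq:F}, these labels contribute at least $n_F-|F|\ge n_F/2$ to $\xi(S)$. A label outside $F$ of multiplicity $\mu\ge2$ contributes $\mu-1\ge\mu/2$. Therefore
\[
|S\setminus S_0|\le\eta k+2\xi(S)\le3\eta k\le k_1,
\]
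which proves the claim.

Now draw a uniformly random set of size $s\le k$, one item at a time. Each label belongs to at most $\lceil N/L\rceil$ items. So each draw repeats an earlier label with conditional probability at most
\[
\frac{k(\lceil N/L\rceil-1)}{N-k}\le2^{1-\lambda}.
\]
The number of repeats is $\xi(S)$. For large $N/k$, we obtain
\[
\Pr[\xi(S)>\eta k]\le2^k\,2^{(1-\lambda)\eta k}\le(N/k)^{-\eta\gamma k/2}.
\]
Thus (iii) holds with $c=\eta\gamma/2$.
\end{proof}

We return to the randomized model and put $\kappa=\rho K$. Since $I(\rho)\ge\rho$ for $\rho\ge e^2$, the hypothesis on $\delta$ gives
\begin{equation}\label{eq:rho}
\log\rho=o(\log(N/K)).
\end{equation}
In particular, $\kappa=o(N)$ and $\log(N/\kappa)=(1+o(1))\log(N/K)$. We will also use the fact that, given its size, $S$ is uniformly distributed.

\emph{Part (a).} Put $\zeta=\varepsilon/4$ and $k=\lceil(1+\zeta)\kappa\rceil$. Apply Lemma~\ref{lem:whole} with $\zeta$ in place of $\varepsilon$. The number of tests is at most $(1+\zeta/2)(1+\zeta+o(1))m_\delta\le(1+\varepsilon)m_\delta$.

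The integral formula for $I$ gives $I((1+\zeta)\rho)\ge I(\rho)+I(1+\zeta)$. By the Chernoff bound,
\[
\Pr[|S|>k]\le e^{-KI((1+\zeta)\rho)}\le\delta\,e^{-KI(1+\zeta)}=o(\delta).
\]
By \eqref{eq:rho},
\[
\ln(1/\delta)=KI(\rho)\le\kappa\ln\rho=o(k\log(N/k)).
\]
Hence $(N/k)^{-ck}=o(\delta)$. The error probability is at most $\Pr[|S|>k]+(N/k)^{-ck}$, which is less than $\delta$ for large $N$.

\emph{Part (b).} Consider any scheme with $m\le(1-\varepsilon)m_\delta$ tests. If it is randomized, fix its random choices; the bounds below hold for each choice. Again put $\zeta=\varepsilon/4$, and condition on $|S|=s$, where
\begin{equation}\label{eq:window}
(1-2\zeta)\kappa\le s\le2\kappa .
\end{equation}

Each test result is hypergeometric, with variance at most $s/4$. An integer-valued random variable with variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$ \cite{CT}. So the results have total entropy at most
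\[
m\bigl(\tfrac12+o(1)\bigr)\log\kappa\le(1-\varepsilon+o(1))\,\kappa\log(N/K).
\]
On the other hand,
\[
\log\binom Ns\ge s\log\frac Ns\ge(1-\varepsilon/2-o(1))\,\kappa\log(N/K).
\]
By Fano's inequality, the conditional error probability is at least $\varepsilon/3$ for large $N$, uniformly over \eqref{eq:window}. There are two cases.

If $(1-\zeta)\rho\le1$, the range \eqref{eq:window} contains $[(1-\zeta)K,2K]$. The size of $S$ lies in this interval with probability $1-o(1)$. So the error probability is at least $\varepsilon/4>\delta$.

If $(1-\zeta)\rho>1$, take $s=\lceil(1-\zeta)\kappa\rceil$. Then $K\le s\le\kappa$ for large $N$, and $s=o(N)$. From $\binom Ns\ge(N-s)^s/s!$ and $s!\le es(s/e)^s$, we get
\begin{align*}
\ln\Pr[|S|=s]&\ge s\ln(K/s)+s-K-o(s)\\
&=-KI(s/K)-o(s).
\end{align*}
Moreover,
\[
KI(\rho)-KI(s/K)=\int_s^\kappa\ln\frac uK\,du\ge sI(\kappa/s)=\Omega(s),
\]
because $s\ge K$ and $\kappa/s\to1/(1-\zeta)$. So the error probability is at least $(\varepsilon/3)\,\delta\,e^{\Omega(s)}>\delta$.

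\emph{The exponent.} Fix $1<\rho'<\rho<\rho''$. Apply (a) with $\delta=e^{-KI(\rho')}$ and (b) with $\delta=e^{-KI(\rho'')}$, taking $\varepsilon$ small. The two values of $m_\delta$ are $(1+o(1))\rho'm_0$ and $(1+o(1))\rho''m_0$. So for large $N$, the least error probability with $\lfloor\rho m_0\rfloor$ tests lies between $e^{-KI(\rho'')}$ and $e^{-KI(\rho')}$. Letting $\rho'$ and $\rho''$ tend to $\rho$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:time}}

The first statement is Lemma~\ref{lem:whole}(ii). For the second, recall that $t$, $\Delta$, $T$, $b_0$ and $b_1$ depend only on $\varepsilon$.

Steps 1 and 2 take time $\mathcal{O}(k\lambda)$, by Lemmas~\ref{lem:array} and~\ref{lem:label}. For each $j\in[D]$, Step 3 reads $t$ arrays of $\mathcal{O}(k)$ counters, places at most $k$ labels in buckets, and solves $\mathcal{O}(k)$ linear systems of bounded size. Step 4 runs the decoder of Lemma~\ref{lem:exp}(ii) at most $k$ times. These two steps therefore take time $\mathcal{O}(kD)$. Step 5 takes time $\mathcal{O}(k\Lambda)$, by Lemma~\ref{lem:label}.

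Since $\lambda$ and $D$ are $\mathcal{O}(\Lambda)$, the total is $\mathcal{O}(k\log\frac Nk)=\mathcal{O}(\rho K\log\frac NK)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:det}}

Part (a) is Lemma~\ref{lem:whole} with $k=K$, and its running time was bounded in the preceding proof. For part (b), apply Lemma~\ref{lem:label} to the identity map, with $n=K$, $\lambda=\lceil\log(N/K)\rceil$ and $S_0=\emptyset$. \hfill$\square$

\section{Comparison Results}

Table~\ref{tab:cmp} compares the guarantees for $K=N^\theta$, where $m_0=2\frac{1-\theta}{\theta}K$. The comparison is analytical. For example, at $\theta=1/2$ the scheme of \cite{HHMR} uses about $5.83\,m_0$ tests to obtain a vanishing error probability. With the same number of tests, the proposed scheme has error probability below $e^{-5.4K}$ for large $N$. No non-adaptive scheme of that size reaches $e^{-5.5K}$.

\begin{table*}[t]
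\centering
\caption{Guarantees for $K=N^\theta$, with factors $1+\varepsilon$ in the number of tests omitted. The first five rows give the success criterion stated in the cited works.}
\label{tab:cmp}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Tests & Error probability & Recovery time\\ \hline
Karimi \emph{et al.} \cite{KKHNS} & about $1.05K\log(N/K)$ & $o(1)$ & $\mathcal{O}(K\log\frac NK)$\\ \hline
Hahn-Klimroth and M\"uller \cite{HM} & $4\frac{1+\sqrt\theta}{1-\sqrt\theta}\,m_0$ & $o(1)$ & polynomial\\ \hline
Hahn-Klimroth \emph{et al.} \cite{HHMR} & $\frac{1+\sqrt\theta}{1-\sqrt\theta}\,m_0$ & $o(1)$ & polynomial\\ \hline
Random designs \cite{GHKL,FL} & $m_0$ & $o(1)$ & exhaustive search\\ \hline
Grebinski and Kucherov \cite{GK} & $2m_0$ & $0$ (deterministic model) & exhaustive search\\ \hline
Theorems~\ref{thm:main} and~\ref{thm:time}, fixed $\rho>1$ & $\rho m_0$ & $e^{-KI(\rho)}$ (optimal exponent) & $\mathcal{O}(K\log\frac NK)$\\ \hline
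Theorem~\ref{thm:det}(a) & $m_0$ & $(N/K)^{-c(\varepsilon)K}$ (random set of size $K$) & $\mathcal{O}(K\log\frac NK)$\\ \hline
Theorem~\ref{thm:det}(b) & $\mathcal{O}(m_0)$ & $0$ (deterministic model) & $\mathcal{O}(K\log\frac NK)$\\ \hline
\end{tabular}
\end{table*}

These results have some limits. The constants are very large, so we claim no advantage at the population sizes simulated in \cite{KKHNS}. The maps in Lemmas~\ref{lem:exp}--\ref{lem:bucket} are not explicit. Our tests are denser than those of \cite{KKHNS}, and we do not claim its bound on the cost of testing. Finally, the constant in Theorem~\ref{thm:det}(b) is larger than that of \cite{GK}, and we do not determine the optimal constant for zero-error recovery.

\end{document}
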